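# Statistical Treatment Rules When Covariates Are Observed but May Not Be Used

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner may record a covariate in an experiment but be unable to condition treatment on it. Manski (2003) bounded the maximum regret of all such *blind* rules from below and left open whether the bound can be attained. This paper settles the question for two treatments, bounded outcomes, a finite covariate with known distribution, and stratified experiments with balanced or fair-coin assignment. Regret is measured against the best covariate-specific treatments. Depending on the arithmetic of the population shares, minimax regret exceeds the bound by zero, by a term of order $N^{-1/2}$, or by a positive but exponentially small term. A population-weighted vote of the covariate groups achieves the last two rates. With coin assignment, I derive an exact minimax-regret rule for every covariate distribution once each stratum is large enough, and at every sample size if one group is a majority. In the latter case, every minimax-regret rule counts evidence that a treatment helps the minority against that treatment. Finally, whenever every group is sampled, permission to use the covariate reduces minimax regret by at least a quarter of what it would with unlimited data.

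## 1. Introduction

To learn what a covariate is worth in treatment choice, one must know how well a planner can do with it and how well without it. Manski (2003) compared the two situations by bounding the maximum regret of conditional empirical success (CES) rules. Schlag (2006) and Stoye (2009) later obtained exact minimax-regret rules, and Stoye solved the problem of a planner who is free to condition on covariates. This paper treats the other half of the comparison.

Consider a health authority that must recommend one regimen to all patients, although its trial recorded a genetic marker. Or consider an agency that collects data on ethnicity but is barred from using ethnicity to assign services. These planners may analyze the experiment group by group, but must give every group the same treatment allocation. I call their rules *blind*.

Manski observed that a blind rule has maximum regret at least $R_{L\phi}$, the worst-case loss of a blind planner who knows treatment response. He remarked that this bound might be unattainable. That remark prompts two questions. How near the bound can one come with finite data? And how should the data be used?

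Section 2 expresses the bound as the size of the largest coalition of covariate groups that is not a majority. Section 3 introduces experimental data, sharpens the bound, and discusses earlier work. Throughout, there are two treatments, outcomes are bounded, and the experiment treats the two symmetrically.

Section 4 studies a rule that lets each group vote, with weight equal to its population share. I compute its maximum regret exactly and find three regimes. If the groups can be split into equal halves, Manski's bound is attained without data. Otherwise it is never attained. The excess is then of order $N^{-1/2}$ for certain special shares, and exponentially small for all others. By contrast, the pooled CES rule has excess of order at least $N^{-1/2}$ in both of these regimes. With an odd number of equal groups, the vote is exactly minimax regret at every sample size.

Section 5 derives exact minimax-regret rules when subjects are assigned by coin toss. The solution holds at all sample sizes if one group is a majority, and in sufficiently large samples otherwise. It has a disturbing feature. Suppose that one group is three quarters of the population, and that one subject is drawn from it and one from the remaining group. If their outcomes point to different treatments, the rule gives everyone the treatment indicated by the majority subject. If they point to the same treatment, it gives that treatment to only three quarters of the population. Whenever one group is a majority, every minimax-regret rule shows this adverse response to minority evidence, at every sample size.

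Section 6 returns to the value of covariate information. It shows that at least a quarter of the infinite-sample value is present as soon as every group is sampled.

## 2. The Idealized Problem of a Blind Planner

### 2.1. The Choice Set and Regret

The treatments are $t=0,1$. Welfare is the outcome $y(t)\in[0,1]$. The covariate takes values in a finite set $X$ of $K\ge2$ *groups*, with known shares $w_\xi=P(x=\xi)>0$. For $A\subset X$, call $w(A)=\sum_{\xi\in A}w_\xi$ the mass of $A$. All distributions of treatment response are feasible.

Let $\delta_\xi=E[y(1)-y(0)\mid x=\xi]$. The aggregate gains and losses from treatment 1 are
$$G=\sum_\xi w_\xi\max(\delta_\xi,0),\qquad L=\sum_\xi w_\xi\max(-\delta_\xi,0).$$

A blind rule maps the data, including the covariates of the subjects, into one allocation used for all groups. If $\pi$ is the expected fraction that it assigns to treatment 0, its regret is
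$$G\pi+L(1-\pi).\tag{1}$$
As in Manski (2003), the benchmark is the optimal rule conditioning on $x$. Let $R(z)$ be the maximum regret of rule $z$, and let $R^*_\phi$ be its infimum over blind rules. I describe some rules using auxiliary randomization. Averaging it out gives a fractional rule with the same regret.

### 2.2. Narrow Majorities

Define
$$\rho=\max\{w(A):w(A)\le 1/2\},\qquad \gamma=1-2\rho.\tag{2}$$
A blind planner who knows the state has regret $\min(G,L)$. One of the sets $\{\delta_\xi>0\}$ and $\{\delta_\xi<0\}$ has mass at most $\rho$, so $\min(G,L)\le\rho$. Equality holds when $\delta_\xi=-1$ on a set of mass $\rho$ and $\delta_\xi=1$ elsewhere. Hence $R_{L\phi}=\rho$.

If $\gamma=0$, the rule $\pi=1/2$ attains this bound. Assume from now on that $\gamma>0$, except in Propositions 3 and 6, which cover both cases.

No set has mass strictly between $\rho$ and $1-\rho$. Call $B$ a *majority* if $w(B)>1/2$, and a *narrow majority* if $w(B)=1-\rho$. A group is *pivotal* if it belongs to a narrow majority. Removing it from that majority leaves mass at most $\rho$, so a pivotal group has $w_\xi\ge\gamma$. For such a group, put
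$$\theta_\xi=1-\gamma/w_\xi\in[0,1).\tag{3}$$
A pivotal group is *critical* if $\theta_\xi=0$. Let $g>0$ be the difference between $\rho$ and the largest mass $w(A)$ smaller than $\rho$.

Two examples will recur. With an odd number of equal groups, $\gamma=1/K$ and every group is critical. With a *dominant* group $b$, meaning $w_b>1/2$, only $b$ is pivotal, $\rho=1-w_b$, and $\theta_b=\rho/w_b$.

## 3. The Blind Planner's Problem, with Experimental Data

### 3.1. The Setting

The experiment draws $n_\xi\ge1$ subjects at random from each group. Let $N=\sum n_\xi$ and $n_{\min}=\min n_\xi$. I consider two designs.

*Coin design:* Each subject is assigned a treatment by an independent fair coin.

*Balanced design:* Each $n_\xi$ is even, and half the subjects in each group receive each treatment.

### 3.2. Ballots and Votes

I use the binary randomization of Schlag (2006) and Stoye (2009). A subject who receives $t$ and has outcome $y$ casts a *ballot* for $t$ with probability $y$, and otherwise for the other treatment. Let $S_\xi$ count the ballots for treatment 1 in group $\xi$. Put $D_\xi=S_\xi-n_\xi/2+V_\xi$, where the $V_\xi$ are independent and uniform on $(-1/2,1/2)$. The group *votes* for 1 if $D_\xi>0$, and otherwise for 0.

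Under the coin design, a group with $n$ subjects and effect $\delta$ has $S$ binomial with success probability $p=(1+\delta)/2$. Write $P_\delta$ for the resulting law of $(S,D)$. Changing the sign of $\delta$ changes the law of $D$ to that of $-D$.

Let $e_n(\delta)=P_\delta(D\le0)$ and $r_n=\max_{0\le\delta\le1}\delta e_n(\delta)$. For $n=2m+1$ or $2m+2$, the beta representation of binomial tails gives
$$e_n(\delta)=\int_\delta^1(1-s^2)^m\,ds\Big/\int_{-1}^1(1-s^2)^m\,ds.\tag{4}$$
Convexity on $[0,1]$ and Chernoff's inequality give, respectively,
$$e_n(\delta)\le(1-\delta)/2,\qquad e_n(\delta)\le(1-\delta^2)^{n/2},\qquad 0\le\delta\le1.\tag{5}$$
The sequence $r_n$ is nonincreasing, $r_1=1/8$, and $\sqrt n\,r_n$ tends to a constant near $0.17$.

**Lemma 1:** (a) For $-(n+1)/2<\tau\le0$, the function $q(\delta)=P_\delta(D>\tau)$ is log-concave, and $q(1)=1$.

(b) Let $C$ be a nonempty set of groups with thresholds $\tau_\xi$ as in (a). Suppose that $U=\sum_Cw_\xi(1-\delta_\xi)$ is at most $2w_\xi$ for each $\xi\in C$. Then
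$$1-\prod_{\xi\in C}P_{\delta_\xi}(D_\xi>\tau_\xi)\le\max_{\xi\in C}P_{1-U/w_\xi}(D_\xi\le\tau_\xi).\tag{6}$$

(c) Under the balanced design, a group with $\delta\ge0$ votes for 0 with probability at most $e_n(\delta)$. □

*Proof:* (a) Write $\tau+(n+1)/2=k+s$, with $k\in\{0,\dots,n-1\}$ and $s\in(0,1]$. Then
$$q=(1-s)P(S\ge k)+sP(S\ge k+1).$$
If $k=0$, this is $1-s(1-p)^n$, which is concave. If $k\ge1$, it is a distribution function in $p$ whose density is $p^{k-1}(1-p)^{n-k-1}$ times a nonnegative affine function. A log-concave density has a log-concave distribution function (Bagnoli and Bergstrom, 2005).

(b) Suppose $U>0$, and let $a_\xi=w_\xi(1-\delta_\xi)/U$. These numbers sum to one. By (a), $q_\xi(\delta_\xi)\ge q_\xi(1-U/w_\xi)^{a_\xi}$. Multiply over $C$.

(c) Form $m=n/2$ pairs, each with one subject from each treatment. Each pair contributes $1$, $-1$ or $0$ to $S-m$, with probabilities $(s+\delta)/2$, $(s-\delta)/2$ and $1-s$. Here $s=2\mu(1-\mu)+\delta^2/2$, where $\mu$ averages the two mean outcomes. Let $Y$ be the sum of $m-1$ contributions. Holding $\delta$ fixed, the derivative of $E\operatorname{sgn}(S-m)$ in $s$ is $m[P(Y=-1)-P(Y=1)]/2\le0$. The error probability is therefore largest at $\mu=1/2$, where $S$ is binomial. Q. E. D.

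Part (c) is implicit in the work of Schlag and Stoye. Under either design, Stoye's results show that a planner free to use $x$ can do no better than to follow each group's vote, with minimax regret
$$R^*_x=\sum_\xi w_\xi r_{n_\xi}.\tag{7}$$

### 3.3. A Lower Bound on Maximum Regret

Fix a narrow majority $B$ and a group $\xi\in B$, and drop the subscript on $w,\theta,n$. Consider states with binary outcomes and $E[y(1)\mid x]=1-E[y(0)\mid x]$. Let the effect be $-1$ outside $B$, $1$ on $B\setminus\{\xi\}$, and $\delta$ in group $\xi$. Call these the *test states*. In them, $S_\xi$ is binomial and sufficient under either design. By (1), regret minus $\rho$ equals
$$w(\delta-\theta)\pi\quad\text{if }\delta\ge0,\qquad w[(\theta-\delta)(1-\pi)-\theta]\quad\text{if }\delta\le0.\tag{8}$$

For the rule that chooses treatment 1 when $D>\tau$, define
$$h^+(\tau)=\max_{0\le\delta\le1}(\delta-\theta)P_\delta(D\le\tau),\qquad h^-(\tau)=\max_{-1\le\delta\le0}(\theta-\delta)P_\delta(D>\tau)-\theta.\tag{9}$$
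Both functions are continuous on $[-(n+1)/2,0]$. The first increases strictly from 0, and the second decreases weakly from 1. For $t\in[0,1]$,
$$(\theta+t)e_n(t)-\theta=(t-\theta)e_n(t)-\theta[1-2e_n(t)].$$
Hence $h^-(0)\le h^+(0)$, with equality exactly when $\theta=0$.

The two functions therefore cross at a unique point $\tau(\theta,n)\le0$, which is negative exactly when $\theta>0$. Let $h(\theta,n)$ be their common value there. Then $0<h(\theta,n)\le r_n=h(0,n)$.

**Proposition 1:** Under either design,
$$R^*_\phi\ge\rho+\max_{\xi\text{ pivotal}}w_\xi h(\theta_\xi,n_\xi).\tag{10}$$
If a blind rule has maximum regret $\rho+w_\xi h(\theta_\xi,n_\xi)$, then in the test states for $\xi$ its expected allocation to treatment 1, given $S_\xi=s$, is $P[D_\xi>\tau(\theta_\xi,n_\xi)\mid S_\xi=s]$. □

*Proof:* Let $f(s)$ be the conditional expected allocation of a blind rule. Let $f^*(s)$ be that of the threshold rule, so that $f^*$ is 0 below and 1 above the integer $k$ of Lemma 1(a). Let $\delta^+$ and $\delta^-$ attain the maxima in (9) at $\tau(\theta,n)$. Because $h>0$, we have $\theta<\delta^+<1$ and $\theta-\delta^->0$. Moreover, $k=0$ if $\delta^-=-1$.

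The likelihood ratio $\ell(s)=P_{\delta^-}(S=s)/P_{\delta^+}(S=s)$ is thus positive at $k$, strictly larger below $k$, and strictly smaller above $k$. It follows that
$$E_{\delta^-}(f-f^*)+\ell(k)E_{\delta^+}(f^*-f)=E_{\delta^+}\{(f-f^*)[\ell(S)-\ell(k)]\}\ge0.$$
By (8), the two expectations on the left are positive multiples of regret minus $(\rho+wh)$ in the two states. So a weighted average of the two regrets, with weights not depending on the rule, is at least $\rho+wh$.

If neither regret exceeds this value, both expectations vanish. The display then forces $f=f^*$ off $k$, and $E_{\delta^+}(f-f^*)=0$ forces equality at $k$. Q. E. D.

**Lemma 2:** Fix $\theta\in(0,1)$. As $n\to\infty$, $\tau(\theta,n)/n\to0$ and $h(\theta,n)^{1/n}\to(1-\theta^2)^{1/2}$. □

*Proof:* By (5), $h\le h^+(0)\le(1-\theta^2)^{n/2}$. Suppose that $\tau\le-cn$ along a subsequence, with $0<c\le1$. Then $P_{-c}(D>\tau)\to1$, so $\liminf h^-(\tau)\ge c$, a contradiction.

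Thus $\tau/n\to0$ and $k/n\to1/2$. For fixed $\delta\in(\theta,1)$, Stirling's formula gives
$$h\ge(\delta-\theta)P_\delta(S=k-1)=(1-\delta^2)^{n/2}\exp[o(n)].$$
Take $n$th roots and let $\delta\downarrow\theta$. Q. E. D.

### 3.4. Discussion

*Earlier Work.* Manski (2003) defines the blind lower bound in his equation (34), raises its attainability after (37), and evaluates it for a binary covariate in (46). Stoye (2009) shows that conditioning on all covariates is minimax regret. This implies $R^*_\phi\ge R^*_x$ but does not determine $R^*_\phi$. Stoye (2012) finds that pooling is optimal when response is known to vary little across groups. Ishihara and Kurisu (2024) bound the regret of pooled and shrinkage rules in a Gaussian model with bounded heterogeneity. Kitagawa, Lee, and Qiu (2025) study a planner restricted to a subset of the observed covariates, but with a nonlinear criterion expressing aversion to unequal regrets. I know of no earlier solution to the minimax-regret problem over all blind rules with unrestricted response.

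Choosing a threshold to equalize two one-sided regrets is a familiar method, used by Stoye (2009) and Tetenov (2012). The main work below is to show that states in which many groups are uncertain are no worse than the test states.

*The Benchmark.* One could instead measure regret against the best blind allocation. Only the population mean effect $G-L$ would then enter the loss, and the findings below would not apply. I keep Manski's benchmark because a common benchmark is needed to compare rules that use different covariates.

## 4. Choosing a Treatment by Weighted Vote

### 4.1. The Maximum Regret of the Vote

Let $z_V$ assign everyone to the treatment for which the groups in some majority vote. This rule ignores the estimated sizes of the effects. Rae (1969) justified majority rule by assuming equal stakes. Here the stakes are unknown and the ballots are noisy.

Let $B$ be a majority, and let $\xi\in B$ be such that $B\setminus\{\xi\}$ is not a majority. Define
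$$H(B,\xi,\delta)=w(B^c)[1-e_{n_\xi}(\delta)]+[w(B\setminus\{\xi\})+w_\xi\delta]\,e_{n_\xi}(\delta).\tag{11}$$

**Proposition 2:** Under either design, $R(z_V)$ is the maximum of $H(B,\xi,\delta)$ over such pairs $(B,\xi)$ and $\delta\in[0,1]$. Consequently,
$$R(z_V)\le\rho+\min\Big\{\gamma r_{n_{\min}},\ \max_\xi w_\xi r_{n_\xi}\Big\}.\tag{12}$$
If $r_{n_{\min}}\le g/2$, then
$$R(z_V)=\rho+\max_{\xi\text{ pivotal}}\ \max_{0\le\delta\le1}w_\xi(\delta-\theta_\xi)e_{n_\xi}(\delta).\tag{13}$$
□

*Proof:* For $\delta\ge0$, $H$ is the regret of $z_V$ in the state built from $(B,\xi,\delta)$ as in Section 3.3. It equals $\rho$ when $B$ is narrow and $\delta=1$. For $\delta<0$, (11) is at most $\rho$. So it suffices to bound regret in each state by $\rho$ or by some $H(B,\xi,\delta)$ with $\delta\in[-1,1]$.

Relabeling treatments if necessary, let $B=\{\xi:\delta_\xi\ge0\}$ be a majority. Put $M=2w(B)-1\ge\gamma$ and $U=\sum_Bw_\xi(1-\delta_\xi)$. Since $G=w(B)-U$ and $L\le w(B^c)$, regret is at most
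$$(1-M)/2+(M-U)\pi.\tag{14}$$
This is at most $\rho$ unless $U<M$, which I now assume.

Treatment 0 wins only if the groups in $B$ that vote for it have mass greater than $M/2$. By (5) and Lemma 1(c), their expected mass is at most $U/2$. Markov's inequality gives $\pi\le U/M$. So (14) is at most $1/2-M/4$, which is at most $\rho$ if $M\ge2\gamma$.

Suppose instead that $M<2\gamma$. Let $C=\{\xi\in B:w_\xi>M/2\}$, the groups whose removal destroys the majority. Every other member of $B$ weighs less than $\gamma$. Deleting those members one at a time cannot carry the mass across the gap from $1-\rho$ to $\rho$. Hence $C$ is a majority, and
$$\pi\le1-\prod_{\xi\in C}[1-e_{n_\xi}(\delta_\xi)].$$
Let $U'=\sum_Cw_\xi(1-\delta_\xi)$. Then $U'\le U<M<2w_\xi$ on $C$. By (6), $\pi\le e_{n_\xi}(\delta)$ for some $\xi\in C$ and $\delta=1-U'/w_\xi$. Thus (14) is at most $(1-M)/2+(M-U')e_{n_\xi}(\delta)=H(B,\xi,\delta)$. This proves the first assertion.

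Now let $\delta\ge0$, and write $e=e_{n_\xi}(\delta)\le1/2$. The masses $a=w(B^c)$ and $a'=w(B\setminus\{\xi\})$ are at most $\rho$, so $H\le\rho+w_\xi r_{n_\xi}$. Since $w_\xi=1-a-a'$, also
$$H=a[1-(1+\delta)e]+a'(1-\delta)e+\delta e\le\rho+\gamma\delta e.$$
This proves (12). If $B$ is not narrow, then $a\le\rho-g$ and $H\le\rho-g/2+r_{n_{\min}}$. If $B$ is narrow, then $H=\rho+w_\xi(\delta-\theta_\xi)e$. This proves (13). Q. E. D.

### 4.2. When Is the Idealized Bound Attained?

**Proposition 3:** Consider either design. In statements about large $N$, let $n_\xi/N\to\alpha_\xi>0$.

(a) $R^*_\phi=\rho$ if and only if $\gamma=0$.

(b) Suppose that $\gamma>0$ and some group is critical. For all large $N$, the vote is a minimax-regret blind rule, and
$$R^*_\phi=\rho+\gamma\max_{\xi\text{ critical}}r_{n_\xi}.$$
This holds at every sample size if some critical group has $n_\xi=n_{\min}$.

(c) Suppose that $\gamma>0$ and no group is critical. Then
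$$\lim_{N\to\infty}(R^*_\phi-\rho)^{1/N}=\lim_{N\to\infty}[R(z_V)-\rho]^{1/N}=\max_{\xi\text{ pivotal}}(1-\theta_\xi^2)^{\alpha_\xi/2}<1.$$
□

*Proof:* Part (a) follows from Section 2.2 and (10). In (13), a critical group contributes $\gamma r_{n_\xi}$, which is of order $N^{-1/2}$ and matches its term in (10). Any other pivotal group contributes at most $(1-\theta_\xi^2)^{n_\xi/2}$. This gives the first claim in (b) and, with Lemma 2, part (c). The last claim in (b) follows from (10) and (12). Q. E. D.

Cases (a) and (b) require an exact linear relation among the shares, so (c) is the generic case.

*Comparison with the Pooled CES Rule.* Under the balanced design, Manski's rule $z_{X\phi}$ follows the sign of the share-weighted estimated effect. In a test state it chooses treatment 0 when $2S_\xi/n_\xi-1\le\theta_\xi$. At $\delta=\theta_\xi+n_\xi^{-1/2}$, the central limit theorem gives this event a positive limiting probability. By (8), $R(z_{X\phi})-\rho$ is of order at least $N^{-1/2}$. In the generic case, then, voting reduces the excess regret from a root-$N$ term to an exponentially small one.

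*Simple Random Sampling.* Suppose that $N$ subjects are drawn from the whole population and assigned by fair coins. Conditional on the group counts, this is a coin design. All counts exceed $w_\xi N/2$ except with exponentially small probability. Conversely, the experiment can be simulated from a coin design with $N$ subjects per group. Propositions 1 and 2 therefore give the same three regimes: the excess is zero, of order $N^{-1/2}$, or positive and exponentially small.

## 5. Minimax-Regret Rules under the Coin Design

### 5.1. Populations with a Dominant Group

Let $w_b>1/2$, and call the other groups the *minority*. Put $\theta=\rho/w_b$ and $\tau=\tau(\theta,n_b)<0$. Consider this rule.

> Draw one minority group, with probabilities $w_\xi/\rho$, and read the ballot of its first subject. If that ballot is for treatment 0, choose treatment 1 when $D_b>\tau$. If it is for treatment 1, choose treatment 1 when $D_b>-\tau$. Otherwise choose treatment 0.

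A minority ballot for a treatment thus raises the evidence required to adopt it.

For any blind rule, consider samples with binary outcomes and $S_b=s$. Let $f_t(s)$ be the rule's average allocation to treatment 1 over those samples in which all minority ballots are for $t$.

**Proposition 4:** Let $w_b>1/2$. Under the coin design, for all sample sizes, the rule above is a minimax-regret blind rule, and
$$R^*_\phi=\rho+w_b\,h(\rho/w_b,n_b).\tag{15}$$
Every minimax-regret blind rule has $f_1(s)\le f_0(s)$ for all $s$, with strict inequality for some $s$. □

*Proof:* Fix a state. The ballot that is read is for 1 with probability $a=\sum_{\xi\ne b}w_\xi(1+\delta_\xi)/(2\rho)$. The minority contributes at most $\rho a$ to $G$ and at most $\rho(1-a)$ to $L$.

Let $z_0=P_{\delta_b}(D_b>\tau)$ and $z_1=P_{\delta_b}(D_b>-\tau)\le z_0$. The expected allocation to treatment 1 is $z=(1-a)z_0+az_1$. The minority's contribution to regret is at most
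$$\rho[a(1-z)+(1-a)z]=\rho[a(1-z_1)+(1-a)z_0]-2\rho a(1-a)(z_0-z_1).$$
The subtracted term is nonnegative, and the contribution of group $b$ is affine in $z$. Hence total regret is at most a weighted average of two quantities. One is the regret of allocation $z_0$ when all minority effects are $-1$. The other is the regret of $z_1$ when all minority effects are $1$. By (8), (9) and symmetry between the treatments, each is at most the right side of (15). Proposition 1 gives the reverse inequality.

Apply the second assertion of Proposition 1 under both labelings of the treatments. Every minimax-regret rule must have $f_0(s)=P(D_b>\tau\mid S_b=s)$ and $f_1(s)=P(D_b>-\tau\mid S_b=s)$. The last claim follows because $\tau<0$. Q. E. D.

The reason for the adverse response can be seen in (1). Suppose that treatment 1 is known to do the minority the greatest possible harm. As long as it helps group $b$ at all, choosing it gives regret exactly $\rho$, a level that the planner cannot avoid in the worst case anyway. Rejecting it risks regret above $\rho$. So the planner leans toward adopting it.

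This tendency survives in large samples. In a test state with $0<\delta_b<\theta$, treatment 1 has the lower population mean outcome. Yet every minimax-regret blind rule has $\pi\le e_{n_b}(\delta_b)\to0$ there.

*Findings for Binary Covariates.* Let $X=\{a,b\}$ and $n_a=n_b=1$. Then $P_\delta(D\le\tau)=(1+\tau)(1-\delta)/2$, and both maximands in (9) are quadratic. At $1+\tau=1/(1+\theta)=w_b$, both maxima equal $(1-\theta)^2/[8(1+\theta)]$. Code the ballots as $J_a,J_b=\pm1$, with $+1$ for treatment 1. The rule assigns to treatment 1 the fraction
$$\tfrac12(1+w_bJ_b-w_aJ_a),\qquad\text{and}\qquad R^*_\phi=(1+2w_a)^2/8.$$
It uses the share-weighted average of the ballots with the minority's sign reversed. When $w_a=0.25$, we have $R_{L\phi}=0.25$, $R^*_\phi=0.28125$, and $R^*_x=0.125$.

*Implications for Design.* The value (15) does not depend on the minority sample sizes. With a binary covariate and fixed $N$, it is therefore optimal, among coin designs that sample both groups, to draw a single minority subject. Manski's quasi-optimal designs for the pooled CES rule are instead nearly proportional to the shares.

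The coin matters as well. For large $n_b=2m$, no rule attains (15) under the balanced design. To see this, note first that $\tau\to-\infty$. Were $\tau$ bounded along a subsequence, we would have $P_0(D>\tau)\to1/2$ and $P_{-\theta/2}(D>\tau)\to0$, making $h^-(\tau)$ negative.

By Proposition 1, a rule attaining (15) must therefore choose treatment 1 in every binary sample with $S_b\ge m-1$ and all minority ballots for 0. Now let all minority effects be $-1$. In group $b$, let $y(0)=1$, and let $y(1)$ be Bernoulli with mean $1-t$, where $t=w_b/m^2$. Treatment 0 can be chosen only after two failures of treatment 1 in group $b$, so $\pi\le m^2t^2/2$. Regret is
$$(\rho+w_bt)(1-\pi)\ge\rho+w_b^2/(2m^2).$$
By Lemma 2, this exceeds (15) for large $m$.

### 5.2. General Covariate Distributions

In general there may be many narrow majorities, and the rule must lean toward each of them. Put $\tau_\xi=\tau(\theta_\xi,n_\xi)$ for pivotal groups and $\tau_\xi=0$ for the others.

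Say that a narrow majority $B$ *carries treatment 1* if $D_\xi>\tau_\xi$ on $B$ and $D_\xi<0$ off $B$. It *carries treatment 0* if the same holds with $-D$ in place of $D$. Let $z^*$ choose a treatment carried by some narrow majority if there is one, and otherwise follow the vote.

This rule is well defined. Suppose that $B$ carries 1 and $B'$ carries 0. Their complements are disjoint, so $w(B\cap B')=\gamma$. Hence $B\cap B'$ is a single critical group. That group has $\tau_\xi=0$, and it cannot have both $D_\xi>0$ and $D_\xi<0$.

**Proposition 5:** There is an $n_0$, depending only on the covariate distribution, with the following property. Under every coin design with $n_{\min}\ge n_0$, $z^*$ is a minimax-regret blind rule, and
$$R^*_\phi=\rho+\max_{\xi\text{ pivotal}}w_\xi h(\theta_\xi,n_\xi).\tag{16}$$
□

*Proof:* By Proposition 1, only the upper bound is needed. Let
$$\omega=\min_\xi w_\xi,\qquad \kappa=\min(g/2,\omega/4),\qquad \varepsilon=8/(\kappa^2n_{\min}).$$
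Using Lemma 2, choose $n_0$ so that $n_{\min}\ge n_0$ implies $K\varepsilon\le\kappa$ and $|\tau_\xi|+1/2\le\kappa n_\xi/4$ for all $\xi$. Put $u_\xi=1-|\delta_\xi|$ and $U_A=\sum_Aw_\xi u_\xi$. Note that $\sum_A\varepsilon u_\xi\le U_A/4$.

Call a group *firm for 1* if $D_\xi>|\tau_\xi|$, and *firm for 0* if $D_\xi<-|\tau_\xi|$. If the groups firm for 1 form a majority, $z^*$ chooses 1. Indeed, treatment 1 wins the vote, and every majority contains a firm group that prevents it from carrying 0.

If $\delta_\xi\ge\kappa$, then $S_\xi-n_\xi/2$ has mean at least $\kappa n_\xi/2$ and variance at most $n_\xi u_\xi/2$. Chebyshev's inequality gives
$$P(\xi\text{ is not firm for }1)\le\varepsilon u_\xi.\tag{17}$$
The mirror statement holds if $\delta_\xi\le-\kappa$.

Take a state in which regret exceeds $\rho$. By symmetry, let $G\ge L$. Then $G>\rho$, so $A=\{\xi:\delta_\xi<0\}$ has mass at most $\rho$. The excess regret is
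$$\Delta=\pi(G-\rho)-(1-\pi)(\rho-L)>0.\tag{18}$$
Let $C=\{\xi:\delta_\xi\ge\kappa\}$. If $C$ is a majority, (17) gives $\pi\le K\varepsilon\le\kappa$. If not, $G\le w(C)+\kappa\le\rho+\kappa$. Either way, $(1-\pi)(\rho-L)<\kappa$.

*Case 1: $\pi\le1/2$.* Here $\rho-L<2\kappa\le g$, so $w(A)=\rho$ and $B=A^c$ is a narrow majority. Also $U_A=\rho-L<\omega/2$, so $\delta_\xi\le-\kappa$ throughout $A$. Finally, $G-\rho=\gamma-U_B>0$.

Let $q=\prod_BP_{\delta_\xi}(D_\xi>\tau_\xi)$. The probability that $B$ fails to carry 1, and hence $\pi$, is at most $1-q+U_A/4$. By (18),
$$\Delta\le(1-q)(\gamma-U_B)+U_A/4-U_A/2\le(1-q)(\gamma-U_B).$$
Since $U_B<\gamma\le w_\xi$ on $B$, inequality (6) applies. For some $\xi\in B$ and $\delta=1-U_B/w_\xi$,
$$\Delta\le w_\xi(\delta-\theta_\xi)P_\delta(D_\xi\le\tau_\xi)\le w_\xi h(\theta_\xi,n_\xi).$$

*Case 2: $\pi>1/2$.* Now $C$ is not a majority, and $\rho<G\le w(C)+\kappa$ forces $w(C)=\rho$. Thus $C^c$ is a narrow majority. It contains $Z=\{\xi:0<\delta_\xi<\kappa\}$, which is nonempty because $G>w(C)$. Let $W=w(Z)$, and let $\xi$ have the largest effect in $Z$, say $t$. Then
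$$G-\rho\le Wt-U_C,\qquad \rho-L\ge W-\gamma\ge0.$$

The set $C\cup\{\xi\}$ is a majority. By (17), $\pi\le q+U_C/4$, where now $q=P_t(D_\xi\le|\tau_\xi|)=P_{-t}(D_\xi>\tau_\xi)$. Since $0\le W(1+t)-\gamma\le2$ and $\pi>1/2$, (18) gives
$$\begin{aligned}\Delta&\le\pi[W(1+t)-\gamma]-(W-\gamma)-\pi U_C\\&\le\gamma(1-q)-W[1-q(1+t)]\equiv F(W).\end{aligned}$$

The definitions of $h^-$ and $h^+$ give, in turn,
$$F(w_\xi)=w_\xi[(\theta_\xi+t)q-\theta_\xi]\le w_\xi h(\theta_\xi,n_\xi)\le\gamma(1-q).$$
The last step uses $w_\xi(1-\theta_\xi)=\gamma$ and the fact that $P_\delta(D_\xi\le\tau_\xi)$ decreases in $\delta$. Comparing the two ends shows that $1-q(1+t)\ge0$. So $F$ is nonincreasing, and
$$\Delta\le F(W)\le F(w_\xi)\le w_\xi h(\theta_\xi,n_\xi).$$
Q. E. D.

The proposition places no restriction on the ratios of the stratum sizes, but some lower limit on them is needed. Let the shares be $(0.33,0.33,0.34)$ and let $n_3=1$. The states with effects $(1,-1,\pm1/2)$ force maximum regret of at least $0.33+0.34/8=0.3725$. The right side of (16) tends to $0.34$ as $n_1$ and $n_2$ grow.

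## 6. The Value of Covariate Information

Now let the planner condition treatment on a coarsening $v(x)$, and let $R^*_v$ be the resulting minimax regret. Each value $\nu$ of $v$ defines a cell with its own blind problem, in which the shares are $P(x=\xi\mid v=\nu)$. Manski's bound is
$$R_{Lv}=\sum_\nu P(v=\nu)\rho_\nu,$$
where $\rho_\nu$ is (2) computed within the cell. A cell containing one group has $\rho_\nu=0$ and minimax regret $r_n$.

The values and bounds obtained above add across cells, with weights $P(v=\nu)$. For upper bounds, apply the rules cell by cell. Each lower bound, including $r_n$, bounds average regret under a prior on one or two states. Under the product of these priors, data from other cells carry no information about a given cell, so the lower bounds add too.

With unlimited data, permission to use $x$ rather than $v$ lowers minimax regret by $R_{Lv}$. Stoye (2009) implies that the reduction is nonnegative in finite samples. In fact it is never less than a fixed fraction of its limit.

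**Proposition 6:** Under either design, for every covariate distribution, every coarsening $v$, and all $n_\xi\ge1$,
$$\tfrac14R_{Lv}\le R^*_v-R^*_x\le R_{Lv}.$$
□

*Proof:* It suffices to treat one cell with at least two groups. The upper bound is immediate if $\gamma=0$, and otherwise follows from (7) and (12).

Suppose that no group is dominant. Then $\rho\ge1/3$. This is clear if some share lies in $[1/3,1/2]$. Otherwise, add groups until their mass first reaches $1/3$, and take this set or its complement. Since $R^*_x\le1/8$, we have $\rho-R^*_x\ge5\rho/8$.

Suppose that $b$ is dominant. Write $n=n_b$, $r=r_n$, and $\theta=\rho/w_b$. I show below that
$$h(\theta,n)\ge r-5\theta/8.\tag{19}$$
Then (10) gives $R^*_\phi\ge w_br+3\rho/8$, while (7) gives $R^*_x\le w_br+\rho/8$. This proves the lower bound.

Inequality (19) is trivial if $\theta\ge2r$, so let $\theta<2r$. Let $d$ maximize $\delta e_n(\delta)$, and put $c=e_n(d)$, so that $r=dc$. Define $\beta=\theta[1/(2c)-1]\in(0,1)$.

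Replacing each ballot independently, with probability $\beta$, by a ballot for 0 turns the effects $\pm d$ into $\delta_\pm=\pm(1-\beta)d-\beta$. Applied to the altered ballots, the threshold $\tau(\theta,n)$ defines a test between $d$ and $-d$. No such test has error probabilities summing to less than the $2c$ achieved by the group's vote. So either $P_{\delta_+}(D\le\tau)\ge c$ or $P_{\delta_-}(D>\tau)\ge c$.

In the first case, $h\ge(\delta_+-\theta)c$, trivially so if $\delta_+<\theta$. In the second, $h\ge(\theta-\delta_-)c-\theta$. Both expressions equal
$$r-\theta/2-\theta\,d(1/2-c).$$

It remains to check that $d(1/2-c)\le1/8$. For $n\le2$, we have $d=1/2$ and $c=1/4$. For $n\ge3$, the first-order condition and (4), with $m\ge1$, give
$$d=\int_d^1\Big(\frac{1-s^2}{1-d^2}\Big)^mds\le\frac{(1-d)(2+d)}{3(1+d)},$$
so $d<0.37$. By Lemma 1(a) and symmetry, $\log e_n$ is concave. Its slope at $d$ is $-1/d$, so $\log(1/2)\le\log c+1$ and $c>0.18$. Hence $d(1/2-c)<0.37\times0.32<1/8$. Q. E. D.

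## 7. Conclusion

Manski's lower bound for rules that do not condition on a covariate is attained exactly when the groups can be split into equal halves. For generic shares it is approached exponentially fast by a weighted vote, but not by the pooled empirical success rule. The value of the covariate, measured in minimax regret, is at least a quarter of that bound whenever each group is sampled.

The exact solutions also carry a warning. When one group is a majority and assignment is by coin, a utilitarian planner who may not differentiate treatment, and who minimizes maximum regret against the first best, acts against the evidence from the minority. One who finds this unacceptable must change the criterion or its benchmark, because every minimax-regret rule behaves this way.

Three matters remain open. For the balanced design with generic shares, I have found the exponential rate of the excess regret but not its exact value. For the coin design, the exact value in small samples is unknown outside the cases covered by Propositions 3 and 4. And the constant $1/4$ in Proposition 6 is not claimed to be the best possible.
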